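\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Scheduling with Arbitrary Tests on Identical Machines:
Asymptotic Ratio $7/3$ for Sequential Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling with Arbitrary Tests on Identical Machines}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In scheduling with testing, a job either runs for a known upper limit or first
undergoes a test that reveals its possibly shorter processing time. We study
non-preemptive makespan minimization on $m$ identical machines, with arbitrary
testing times and all jobs given at the outset. Albers and Eckl obtained a
competitive ratio tending to $3.1016$ as $m$ grows, and later work reduced this
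limit to $2.8019$. We give a deterministic polynomial-time algorithm with ratio
$7m/(3m-2)$ for $m\ge3$, which tends to $7/3$. It works in the sequential model,
where jobs are assigned one at a time and the outcome of a test is known before
the next assignment. In the more demanding real-time model, an outcome may be
used only after the test has ended in the schedule. For that model we give a
deterministic algorithm with ratio $1+\sqrt3\approx2.7321$ for every $m$, and a
deterministic lower bound tending to $1+\sqrt{3/2}\approx2.2247$.
\end{abstract}

\section{Introduction}

Graham's List Scheduling rule puts each job on a machine of minimum load. Its
makespan on $m$ identical machines is within a factor $2-\frac1m$ of the
optimum~\cite{Graham}, although it never looks at the length of a job before
placing it. The situation changes if the scheduler must also decide whether
finding out that length is worth the effort.

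In \emph{scheduling with testing} there are $n$ jobs. Job $j$ has an upper bound
$u_j$ and a testing time $t_j\ge0$, both known from the start, and a hidden
processing time $p_j\in[0,u_j]$. Without a test, the job occupies a machine for
time $u_j$. With a test, it occupies a machine for time $t_j+p_j$, and the test
discloses $p_j$. We consider the \emph{non-preemptive} problem, in which this
time is spent on one machine without a break. An algorithm is $c$-competitive if
its makespan $\ALG$ never exceeds $c$ times the makespan $\OPT$ of an optimal
schedule built with knowledge of all $p_j$.

With several machines, there are two ways of specifying when a test result may
be used. In the \emph{sequential} model, the algorithm repeatedly selects a job,
irrevocably appends it to a machine, tested or untested, and learns the result
of the test before its next decision. Under this reading the problem is one of
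assigning jobs to machines, as in~\cite[Section~2]{AE21}, and it is a special
case of the fully online problem, as stated in~\cite{AE21,GCLW}. In the
\emph{real-time} model, the decision to start a job at time $s$ may depend only
on tests that have ended by time $s$. A real-time algorithm can be simulated
sequentially, and List Scheduling with a fixed list runs in both models. Our
main result is for the sequential model. We also improve the known asymptotic
bounds in the real-time model.

\subsection{Related Work}

D\"urr, Erlebach, Megow and Mei{\ss}ner~\cite{DEMM} introduced the adversarial
testing model for one machine and unit testing times. For the makespan, they
showed that the best deterministic ratio is the golden ratio $\varphi$. Albers
and Eckl~\cite{AE20} extended this to arbitrary testing times.

The starting point of the present paper is the work of Albers and
Eckl~\cite{AE21} on identical machines. Their SBS algorithm has a ratio tending
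to $3.1016$ for arbitrary tests, and a variant has a ratio tending to $3$ for
unit tests. Gong and Lin~\cite{GL} lowered these limits to $2.9513$ and
$2.8081$; see also~\cite{GGLM}. The best published limits known to us are
$2.8019$ and $2.5276$, due to Gong et al.~\cite{GFL}; we quote them from the
overview in~\cite{GCLW}. The lower bound $\max(\varphi,2-\frac1m)$ was proved
in~\cite{AE21}, and Krekelberg et al.~\cite{KLL} gave the lower bound
$2-\frac1{2m}$.

Randomized algorithms for jobs that arrive one by one are studied
in~\cite{GCLW}. Recent work on parallel machines has concentrated on sums of
completion times, with optional tests~\cite{BS} or obligatory tests~\cite{LL}.

\subsection{Contribution}

Our main result is the \emph{PFD algorithm} (probe, fill, defer) for the
sequential model. For arbitrary testing times and $m\ge3$ it has competitive
ratio
\[
  c(m)=\frac{7m}{3m-2}.
\]
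The limit $7/3$ is smaller even than the limit $2.5276$ quoted above for unit
tests. We do not know how to implement PFD in real time. For the real-time model
we give a simple list algorithm with ratio $1+\sqrt3$, and we show that no
deterministic algorithm can approach the ratio $2$ on many machines. This lower
bound is not claimed for the sequential model.

Table~\ref{tab:overview} compares the limits, and Table~\ref{tab:values} lists
values for fixed $m$. We claim no improvement over the literature for small $m$.

\begin{table}[htb]
\centering
\caption{Deterministic bounds for arbitrary tests as $m\to\infty$}
\label{tab:overview}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
 & Upper bound & Lower bound\\ \midrule
Albers and Eckl~\cite{AE21} & $3.1016$ & $2$\\
Best previously published & $2.8019$ & $2$\\
This paper, real-time model & $1+\sqrt3\approx2.7321$
   & $1+\sqrt{3/2}\approx2.2247$\\
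This paper, sequential model & $7/3\approx2.3333$ & $2$ (from \cite{AE21})\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[htb]
\centering
\caption{Guarantees for some values of $m$}
\label{tab:values}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lccccc}
\toprule
$m$ & $4$ & $5$ & $10$ & $100$ & $\infty$\\ \midrule
SBS~\cite{AE21} & $2.7439$ & $2.8158$ & $2.9591$ & $3.0874$ & $3.1016$\\
List (real-time) & $2.7321$ & $2.7321$ & $2.7321$ & $2.7321$ & $2.7321$\\
PFD (sequential) & $2.8$ & $2.6923$ & $2.5$ & $2.3490$ & $2.3333$\\
\bottomrule
\end{tabular}
\end{table}

SBS fixes its testing decisions in advance, whereas ours depend on the schedule
built so far. PFD rests on three observations. First, a test that does not pay
off certifies $\OPT\ge u_j$. Jobs whose upper bounds exceed the current estimate
of $\OPT$ can therefore be explored with only two such mistakes in total.
Second, the testing decision for the last job on a machine can wait until that
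machine is needed again. Third, the remaining mistakes are harmful only if they
occur early on a machine. Once suitable jobs with short tests have been placed,
the optimum cannot fit any further large job next to one on which such a mistake
was made.

From SBS we take the idea of giving the $m$ jobs with the longest tests separate
machines at the beginning. The estimates for single jobs come
from~\cite{DEMM,AE20}. To exploit the third observation we use a weight function
from bin packing. It underlies a lower bound of Martello and Toth~\cite{MT} and
appears as a dual feasible function in the work of Fekete and
Schepers~\cite{FS}.

After fixing notation, we state the real-time results in
Section~\ref{sec:list} and present PFD in Section~\ref{sec:pfd}.
Appendix~\ref{app:proofs} contains the deferred proofs.

\subsection{Preliminary Definitions}

As in~\cite{AE21}, let $\rho_j=\min(t_j+p_j,u_j)$ be the time the optimum spends
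on job~$j$, and let $p_j^A$ be the time the algorithm spends on it. We write
$s_j$ for the start time of $j$ in the algorithm's schedule.

Replacing $t_j$ by $\min(t_j,u_j)$ does not change $\rho_j$, and our algorithms
test only jobs with $t_j<u_j$. We may thus assume $t_j\le\rho_j\le u_j$ for
all $j$. We also exclude the trivial case $\OPT=0$. We use the standard bounds
\begin{equation}\label{eq:opt}
  \OPT\ge\max_j\rho_j,\qquad \OPT\ge\frac1m\sum_j\rho_j .
\end{equation}
Among any $m+1$ jobs, two share a machine in the optimum. Hence a job that is
not among the $m$ jobs with the longest tests has $t_j\le\OPT/2$.

The \emph{loss} of job $j$ is $d_j=p_j^A-\rho_j$. The job is \emph{lossy} if
$d_j>0$ and \emph{lossless} otherwise. For a target ratio $\gamma>1$, its
\emph{reserve} is $b_j=\gamma\rho_j-p_j^A$.

\begin{proposition}\label{prop:job}
\begin{enumerate}
\item[(a)] If $j$ is tested and lossy, then $\rho_j=u_j$, $d_j\le t_j$, and
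  $b_j\ge(\gamma-1)u_j-t_j$.
\item[(b)] If $j$ is untested, then $d_j\le u_j-t_j$ and
  $b_j\ge\gamma t_j-u_j$.
\end{enumerate}
\end{proposition}

Indeed, in (a) we have $u_j<t_j+p_j\le t_j+u_j$, and (b) follows from
$\rho_j\ge t_j$. In particular, every tested job satisfies $p_j^A\le2\rho_j$.

\section{Non-preemptive Setting}

\subsection{Lower Bound and List Algorithm in Real Time}\label{sec:list}

A real-time algorithm has to choose the first jobs on all machines before any
long test has ended. Our lower bound uses this. If the algorithm starts jobs
with long tests on nearly all machines, they turn out lossy. If it does not, one
of them starts at a time when both modes are expensive.

\begin{theorem}\label{thm:lower}
In the real-time model with arbitrary testing times, every deterministic
non-preemptive algorithm has competitive ratio at least $1+\sqrt{3/2}-O(1/m)$.
\end{theorem}

For the upper bound, let $\alpha=(1+\sqrt3)/2$ and distinguish three types of
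jobs.
\begin{itemize}
\item Type I: $u_j>2\alpha t_j$. The job is tested.
\item Type II: $\alpha t_j<u_j\le2\alpha t_j$. The job is tested if and only if
  $s_j+t_j\le\sqrt3\,u_j$.
\item Type III: $u_j\le\alpha t_j$. The job is not tested.
\end{itemize}
The \emph{List algorithm} puts the jobs of type I first, in any order, followed
by all other jobs in order of non-increasing $u_j$. Whenever a machine is free,
it starts the next job of this list.

\begin{theorem}\label{thm:list}
For every $m$ and arbitrary testing times, the List algorithm is
$(1+\sqrt3)$-competitive in the real-time model, and hence also in the
sequential model.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}.

\subsection{PFD Algorithm}\label{sec:pfd}

We now work in the sequential model. To \emph{run} a job on a machine means to
append it irrevocably, tested or untested. The algorithm may also \emph{park} a
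job on a machine. This only records that the job will be the next one run there,
with its mode still open, and it reveals no information. A job is \emph{placed}
when it is first parked or run. Its start time is fixed at that moment.

For machine $i$, let $R_i$ be the set of jobs run on it so far. Let $q_i$ be the
testing time of its parked job, with $q_i=0$ if there is none. The \emph{load}
and the \emph{content} of the machine are
\[
  L_i=q_i+\sum_{j\in R_i}p_j^A,\qquad x_i=q_i+\sum_{j\in R_i}\rho_j .
\]
Neither quantity ever decreases, and $\sum_i x_i\le m\cdot\OPT$. We call
$\min_iL_i$ the \emph{level}.

Let $J_1$ consist of the $\min(m,n)$ jobs with the longest tests, and let $J_2$
contain the others. Phase~1 deals with jobs whose upper bound exceeds the
current value of
\[
  \Lambda=\max\Bigl\{\max_j t_j,\ \max_{j\text{ already tested}}\rho_j,\
  \frac1m\sum_i x_i\Bigr\}.
\]
All jobs run in this phase are tested, so the algorithm knows $\Lambda$
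throughout the phase. The value never decreases and is at most $\OPT$
by~\eqref{eq:opt}.

Let $U$ be the largest upper bound of a job left unplaced by Phase~1, with $U=0$
if there is none. Such a job $j$ is \emph{large} if $u_j>\frac23U$. It is a
\emph{filler} if it is large and
\[
  t_j\le\tfrac13U\qquad\text{or}\qquad t_j\ge\tfrac23u_j .
\]
A filler can be run with loss at most $U/3$. Phase~2 uses fillers to raise the
level to $U/3$ if possible. Phase~3 places all remaining jobs and postpones
their testing decisions. Algorithm~\ref{alg:pfd} gives the details. Ties are
broken by a fixed rule.

\begin{algorithm}[htb]
\DontPrintSemicolon
\tcp{Phase 1: probe}
list $J_1$ by non-increasing $u_j$, followed by $J_2$ by non-increasing $u_j$\;
\ForEach{job $j$ in this list}{
  \If{$u_j>\Lambda$}{
    let $i$ be a machine of minimum load\;
    \lIf{$L_i+t_j\le\frac43u_j$}{run $j$ tested on $i$}
    \lElse{park $j$ on $i$}
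  }
}
\tcp{Phase 2: fill}
\ForEach{filler $j$, by non-increasing $u_j$}{
  \If{the level is less than $U/3$}{
    run $j$ on a machine of minimum load, tested iff $t_j\le U/3$\;
  }
}
\tcp{Phase 3: defer}
\While{some job is unplaced}{
  let $l$ be an unplaced job with the largest upper bound\;
  for each machine $i$, set $v_i=u_k$ if a job $k$ is parked on $i$, and
    $v_i=u_l$ otherwise\;
  let $i$ be a machine minimizing $L_i+v_i$\;
  \lIf{a job $k$ is parked on $i$}{run $k$ on $i$, tested iff
    $t_k<\frac7{10}u_k$}
  \lElse{park $l$ on $i$}
}
\tcp{Final step}
run every job that is still parked, untested, on its machine\;
\caption{PFD algorithm}\label{alg:pfd}
\end{algorithm}

Phase~3 has at most $2n$ iterations, so the algorithm takes polynomial time.

\begin{theorem}\label{thm:main}
Let $m\ge3$. In the sequential model with arbitrary testing times, PFD is
$\frac{7m}{3m-2}$-competitive for non-preemptive makespan minimization on $m$
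identical machines.
\end{theorem}

\begin{proof}
We first collect the properties of Phases 1 and 2. Part~(a) also shows that the
algorithm is well defined.

\begin{proposition}\label{prop:early}
For $m\ge3$ the following statements hold.
\begin{enumerate}
\item[(a)] A machine chosen in Phase 1 or 2 has no parked job, and its load is
  at most $(1+\frac1m)\OPT$.
\item[(b)] We have $U\le\OPT$, and every job $j\in J_2$ placed in Phase 1 has
  $u_j\ge U$.
\item[(c)] Phase 1 runs at most one lossy job $e_1\in J_1$ and at most one lossy
  job $e_2\in J_2$. If $e_1$ exists, it starts at time $0$.
\item[(d)] A job $j$ parked in Phase 1 belongs to $J_2$ and has $s_j>U/3$.
\end{enumerate}
\end{proposition}

The core of the analysis is the following bound for the last phase.

\begin{proposition}\label{prop:key}
For $m\ge3$, in every iteration of Phase 3 we have
$\min_i(L_i+v_i)\le c(m)\cdot\OPT$.
\end{proposition}

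Its proof considers a machine whose content is small although $L_i+v_i$ is
large. Such a machine must contain a single lossy job that started early. It
follows that the fillers ran out in Phase~2, and a weight argument then shows
that the jobs do not fit into an optimal schedule. Both propositions are proved
in Appendix~\ref{app:proofs}.

We now bound the completion time of each job $j$. Note that
$c(m)\ge\frac73+\frac{14}{9m}$.

Suppose that $j$ is run in Phase~1. If it is lossless, it ends by
$(2+\frac1m)\OPT\le\frac73\OPT$. If it is lossy, it ends by
$s_j+t_j+u_j\le\frac73u_j=\frac73\rho_j$.

A job run in Phase~2 starts before $U/3$ and takes at most $\frac43U$, so it
ends by $\frac53\OPT$.

A job run in an iteration of Phase~3 ends by the value $L_i+v_i$ chosen in that
iteration. The same is true of a job parked in an iteration of Phase~3 and run
in the final step. Proposition~\ref{prop:key} covers both cases.

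Finally, let $j$ be parked in Phase~1 and run in the final step. Then
$u_j<\frac34(s_j+t_j)$, and $t_j\le\OPT/2$ because $j\in J_2$. Thus $j$ ends at
\[
  s_j+u_j<\tfrac74s_j+\tfrac34t_j
  \le\Bigl(\frac{17}8+\frac7{4m}\Bigr)\OPT
  \le\Bigl(\frac73+\frac{14}{9m}\Bigr)\OPT .
\]
So every job ends by $c(m)\cdot\OPT$. \qed
\end{proof}

The constant $7/3$ cannot be reduced for this algorithm. Take $m$ jobs with
$t_j=\frac13$ and $p_j=u_j=1$, and one job with $t_j=p_j=0$ and
$u_j=1-\varepsilon$. Then $\OPT=1$. Phases 1 and 2 test the first $m$ jobs on
separate machines, and the last job runs untested until $\frac73-\varepsilon$.

\section{Conclusion}

For arbitrary testing times and many machines, the best deterministic ratio now
lies between $2$ and $7/3$ in the sequential model, and between $1+\sqrt{3/2}$
and $1+\sqrt3$ in the real-time model. Both gaps remain open. It is also open
whether the two optimal ratios differ. By Theorem~\ref{thm:lower}, a sequential
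algorithm with limiting ratio below $1+\sqrt{3/2}$ would show that they do.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $m\ge5$ and $u=\sqrt6$. The instance has $m+1$ \emph{main} jobs with testing
time $1$ and upper bound $u$, and $6m^2$ \emph{auxiliary} jobs with testing time
$0$ and upper bound $M$. All processing times chosen below are at most $u+1$.
Taking $M$ large, we may assume that the algorithm tests every auxiliary job.

A main job is \emph{early} if it starts before time $1$. Early jobs lie on
distinct machines. Their number $k$ is determined before the processing time of
any main job must be revealed. Depending on $k$, the adversary chooses a cutoff
$T\in\{1,u+2\}$. Every auxiliary job started before $T$ has processing time
$1/m$. There are at most $m(mT+1)<6m^2$ such jobs, so some auxiliary job starts
at time $T$ or later. All processing times not specified in the two cases below
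are $0$.

To bound $\OPT$ we use the following fact. Suppose that the jobs with
$\rho_j>1/m$ fit on $m$ machines with makespan $X$, and that
$\sum_j\rho_j\le mX+O(1)$. Adding the other jobs by List Scheduling then gives
$\OPT\le X+O(1/m)$.

\emph{Case 1: $k\le m-2$.} Set $T=1$ and give each early job $j$ the processing
time $1-s_j$. Then $\rho_j=2-s_j$, and in either mode $j$ does not end before
time $2$. Every main job takes at least one unit of time, so each machine starts
at most one main job before time $2$. Let $f$ be the first main job started at
time $2$ or later. Set $p_f=u$ if $f$ is tested, and $p_f=0$ otherwise.

On a machine with an early job $j$, the auxiliary jobs have total length at most
$s_j$. On any other machine their total length is at most $1+1/m$. Hence
\[
  \sum_j\rho_j\le2k+(m-k)(1+1/m)+(m-k)+u=2m+O(1).
\]
Apart from $f$ there are $m-k\ge2$ main jobs that are not early, each with
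$\rho_j=1$. Put two of them together and give every other main job its own
machine. This shows $\OPT\le\max(2,\rho_f)+O(1/m)$.

If $f$ is untested, then $\rho_f=1$ and $\ALG\ge2+u$. If $f$ is tested, then
$\rho_f=u$ and $\ALG\ge3+u$. The claim follows from
$\frac{2+u}2=\frac{3+u}u=1+\sqrt{3/2}$.

\emph{Case 2: $k\ge m-1$.} Set $T=u+2$. Select four early jobs and give them
processing time $0$. Every other early job gets processing time $u$ if it is
tested, and $0$ otherwise. Each of these at least $m-5$ jobs has loss at least
$1$. The first auxiliary job started at time $T$ or later gets processing time
$u+1$. Thus $\ALG\ge2u+3$.

All early jobs, and all auxiliary jobs started before $T$, end by $T+1/m$. At
most two main jobs are not early. Therefore
\[
  \sum_j\rho_j\le(mT+1)-(m-5)+2+(u+1)=m(u+1)+O(1).
\]
Put the four selected jobs on two machines. The other $m-3$ main jobs and the
long auxiliary job each get their own machine. So $\OPT\le u+1+O(1/m)$, and the
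claim follows from $\frac{2u+3}{u+1}>2.28>1+\sqrt{3/2}$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}

\begin{proof}
We use reserves with $\gamma=2\alpha=1+\sqrt3$, together with the identities
\[
  1+\frac1{2\alpha}=\alpha,\qquad \frac1\alpha=\sqrt3-1,\qquad
  \frac{\alpha+1}{\sqrt3}=\alpha .
\]
All reserves are nonnegative, since tested jobs have $p_j^A\le2\rho_j$ and
untested jobs have $u_j\le\gamma t_j$. Call $j$ \emph{cheap} if
$p_j^A\le\alpha\rho_j$. A cheap job has $b_j\ge p_j^A$. By
Proposition~\ref{prop:job}, jobs of types I and III are cheap. So a job that is
not cheap is a lossy job of type II.

We show that an arbitrary job $l$ ends by $\gamma\cdot\OPT$. If $l$ is a tested
lossy job of type II, it ends by $s_l+t_l+u_l\le\gamma u_l=\gamma\rho_l$. Assume
from now on that it is not. Consider only the jobs before $l$ in the list.
By~\eqref{eq:opt}, there is a machine $i$ on which their values $\rho_j$ sum to
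at most $\OPT$. Their running times on $i$ sum to at least $s_l$.

\emph{Case 1: All these jobs on $i$ are cheap.} Then $s_l\le\alpha\,\OPT$. If
$l$ is cheap, then $p_l^A\le\alpha\,\OPT$. Otherwise $l$ is an untested job of
type II, and
\[
  p_l^A=u_l<\frac{s_l+t_l}{\sqrt3}\le\frac{\alpha+1}{\sqrt3}\,\OPT
  =\alpha\,\OPT .
\]
In both cases $l$ ends by $2\alpha\,\OPT$.

\emph{Case 2: One of them is not cheap.} Let $j$ be the first such job on $i$.
It has type II, so $l$ is not of type I and $u_l\le u_j$. If $j$ is tested, then
$b_j\ge\sqrt3u_j-t_j\ge u_j$. If $j$ is untested, then the reserves of $j$ and
its cheap predecessors on $i$ sum to at least
\[
  s_j+\gamma t_j-u_j>(\sqrt3-1)u_j+\sqrt3\,t_j
  \ge\Bigl(\sqrt3-1+\frac{\sqrt3}{\gamma}\Bigr)u_j\ge u_j .
\]
Either way the total reserve on $i$ is at least $u_l$, which gives
$s_l\le\gamma\,\OPT-u_l$. Job $l$ is untested or lossless, so $p_l^A\le u_l$.
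\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:early}}

\begin{proof}
Since $|J_1|\le m$, an empty machine exists whenever Phase~1 places a job of
$J_1$. The job starts at time $0$ and is tested, because $t_j\le u_j$. A lossy
job $j$ run in Phase~1 has $\rho_j=u_j$ and raises $\Lambda$ to at least $u_j$.
No later job of its group is then placed in this phase. This proves~(c).

Every job $k$ skipped in Phase~1 has $u_k\le\Lambda\le\OPT$ at its turn, so
$U\le\OPT$. Let $j\in J_2$ be placed in Phase~1. If $k$ comes after $j$ in the
list, then $u_k\le u_j$ by the sorting. If $k$ comes before $j$, then $u_k<u_j$
because $\Lambda$ never decreases. This proves~(b).

A job $j$ parked in Phase~1 lies in $J_2$ and satisfies
$s_j>\frac43u_j-t_j\ge\frac13u_j\ge\frac13U$, which is~(d).

For (a), consider the moment at which Phase~1 places $j\in J_2$. The only lossy
job so far can be $e_1$, whose loss is at most $t_{e_1}\le\Lambda$. The level is
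therefore at most
\[
  \frac1m\Bigl(\sum_ix_i+\Lambda\Bigr)\le\Bigl(1+\frac1m\Bigr)\Lambda
  \le\frac43\Lambda .
\]
A machine with a parked job $k$ has load greater than
$\frac43u_k\ge\frac43u_j>\frac43\Lambda$, so it is not chosen. In Phase~2 the
chosen machine has load below $U/3$, so by (d) it has no parked job. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

\begin{proof}
Scale the instance so that $\OPT=1-\frac2{3m}$. Then $c(m)\cdot\OPT=\frac73$ and
$U<1$. Suppose that at the beginning of some iteration, with next unplaced
job~$l$,
\begin{equation}\label{eq:blocked}
  L_i+v_i>\tfrac73\qquad\text{for every machine }i .
\end{equation}
All quantities below refer to this moment.

We use reserves with $\gamma=\frac73$ and give a parked job $k$ the reserve
$\frac43t_k$. The reserves on machine $i$ then sum to $\frac73x_i-L_i$. A
lossless or parked job has a reserve of $\frac43$ times its contribution to the
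load. For lossy jobs, Proposition~\ref{prop:job} yields two facts.

\begin{itemize}
\item[(F1)] A lossy job $j$ run in Phase~3 has $b_j\ge\frac{19}{30}u_j$. This
  holds in both modes, since
  $\frac43-\frac7{10}=\frac73\cdot\frac7{10}-1=\frac{19}{30}$.
\item[(F2)] A lossy job $j$ run in Phase~2 has $d_j\le U/3$, $\rho_j>U/3$ and
  $b_j\ge\frac{10}{27}U$. If it is tested, this follows from $t_j\le U/3$ and
  $\rho_j=u_j>\frac23U$, which give $b_j\ge\frac59U$. If it is untested, it
  follows from $t_j\ge\frac23u_j>\frac49U$, which gives $d_j\le u_j/3$ and
  $b_j\ge\frac59u_j$. Moreover, each machine has at most one such job, because
  $p_j^A\ge u_j>U/3$.
\end{itemize}

\emph{Step 1: A machine of small content.}
Every machine has $L_i>\frac43$. If $v_i\le1$, this follows
from~\eqref{eq:blocked}. If $v_i>1>U$, the machine holds a job parked in
Phase~1, and $L_i>\frac43v_i$.

Every job run so far has $p_j^A\le2\rho_j$, since the untested ones have
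$t_j\ge\frac23u_j$. Thus $x_i\ge L_i/2>\frac23$ for all $i$. At most two
machines contain $e_1$ or $e_2$. If all other machines had content at least $1$,
we would get $\sum_ix_i>m-\frac23=m\cdot\OPT$, which is impossible. So some
machine $g$ contains neither $e_1$ nor $e_2$ and has $x_g<1$. Write $v=v_g$.
By~\eqref{eq:blocked}, the total loss and the total reserve on $g$ satisfy
\begin{equation}\label{eq:g}
  L_g-x_g>\tfrac43-v,\qquad \tfrac73x_g-L_g<v .
\end{equation}

\emph{Step 2: Machine $g$ has exactly one lossy job, and it starts early.}
Since $L_g>\frac43>x_g$, there is a lossy job on $g$. It was run in Phase 2
or~3. Hence no job parked in Phase~1 is still parked on $g$, and $v\le U$.

Every job run on $g$ in Phase~3 has upper bound at least $v$. If it was parked
in Phase~1, this is Proposition~\ref{prop:early}(b) and (d). Otherwise it
precedes the job defining $v$ in the order of Phase~3.

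If $g$ had two lossy jobs, at least one of them would have been run in Phase~3.
By (F1) and (F2), the total reserve would be at least
\[
  \Bigl(\frac{19}{30}+\frac{10}{27}\Bigr)v=\frac{271}{270}\,v\ge v,
\]
contrary to~\eqref{eq:g}. So $g$ has exactly one lossy job $j$, and
$d_j>\frac43-v>\frac13$. By (F2), $j$ was run in Phase~3, and so $u_j\ge v$. Its
predecessors on $g$ are lossless. From (F1) and~\eqref{eq:g} we obtain
$\frac43s_j+\frac{19}{30}v<v$, that is,
\[
  s_j<\tfrac{11}{40}v\le\tfrac13U .
\]
By Proposition~\ref{prop:early}(d), $j$ was parked in Phase~3, so $u_j\le U$. If
it were untested, its loss would be at most $\frac3{10}u_j<\frac13$. Hence it is
tested, and
\begin{equation}\label{eq:j}
  t_j\ge d_j>\tfrac43-v,\qquad s_j+u_j\le x_g<1 .
\end{equation}

\emph{Step 3: The jobs of Phase 3 have long tests.}
Let $\lambda$ be the level at the end of Phase~2. Since loads never decrease,
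$\lambda\le s_j<U/3$. Therefore Phase~2 ran every filler. Every job placed in
Phase 1 or 2 starts by time $\lambda$, so by Proposition~\ref{prop:early}(d) no
job was parked in Phase~1.

By~\eqref{eq:j} we have $2u_j\ge t_j+v>\frac43$, so $j$ is large. It is not a
filler, which gives $t_j<\frac23u_j\le\frac23U$. Using~\eqref{eq:j} once more,
$v>\frac43-\frac23U$. As $U<1$, this implies
\begin{equation}\label{eq:v}
  v>\tfrac23U,\qquad 1-v<\tfrac13U .
\end{equation}
If a job $k$ were parked on $g$, it would have $u_k=v$ and would be large but
not a filler. Then $x_g\ge u_j+t_k>v+U/3>1$, a contradiction. Consequently
$v=u_l$.

Put $\delta=1-u_l$, so that $0<\delta<U/3$ by~\eqref{eq:v}. Job $l$ and all jobs
placed so far in Phase~3 are large and are not fillers. Each such job $k$
satisfies
\begin{equation}\label{eq:long}
  u_k\ge1-\delta,\qquad \delta<\tfrac13U<t_k<\tfrac23u_k .
\end{equation}
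In particular, all jobs run so far in Phase~3 were tested.

\emph{Step 4: Every machine has load greater than $\frac43+\lambda$.}
We claim that $v_i\le u_j$ for all $i$. Suppose that $v_i>u_j\ge u_l$. Then
machine $i$ holds a parked job $k$ that was placed in Phase~3 before $j$.
By~\eqref{eq:long}, each job placed in Phase~3 adds more than $U/3>s_j$ to the
load, so $j$ was the first such job on $g$. When $k$ was parked, machine $g$
therefore had load $s_j$ and no parked job. The choice of machine $i$ implies
$s_k\le s_j$. But then
\[
  L_i+v_i=s_k+t_k+u_k<\tfrac13U+2U<\tfrac73,
\]
contrary to~\eqref{eq:blocked}. This proves the claim.

By~\eqref{eq:j} we have $\lambda\le s_j<1-u_j$. Together
with~\eqref{eq:blocked} and $u_j\le U$, the claim gives
\begin{equation}\label{eq:loads}
  L_i>\tfrac73-u_j\ge\max\bigl\{\tfrac43+\lambda,\ \tfrac73-U\bigr\}
  \qquad\text{for every machine }i .
\end{equation}

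\emph{Step 5: Weights.}
Give each job $k$ of the instance the weight
\[
  w_k=\begin{cases}
    0 & \text{if }\rho_k\le\delta,\\
    \rho_k & \text{if }\delta<\rho_k<1-\delta,\\
    1 & \text{if }\rho_k\ge1-\delta .
  \end{cases}
\]
Each machine of the optimal schedule has load less than $1$. If it contains a
job with $\rho_k\ge1-\delta$, all its other jobs have weight $0$. Otherwise its
weight is at most its load. Hence
\begin{equation}\label{eq:weight}
  \sum_kw_k\le m .
\end{equation}
Note also that $w_k\ge\rho_k$ whenever $\rho_k>\delta$.

Let $W_i$ be the total weight of the jobs that the algorithm has placed on
machine $i$. We show that $W_i\ge1$, except that the machine of $e_1$ may only
satisfy $W_i\ge1-U/3$.

Suppose that $i$ contains $e_2$ or a lossy job run in Phase~3. This job $k$ is
tested, so $\rho_k=u_k\ge1-\delta$ by Proposition~\ref{prop:early}(b)
or~\eqref{eq:long}. Thus $W_i\ge1$.

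Otherwise every job placed on $i$ in Phase~3 is lossless or still parked.
By~\eqref{eq:long}, its weight is at least its contribution to $L_i$. If $i$
received no job before Phase~3, then $W_i\ge L_i>1$. If it did, let $h$ be the
last such job and put $z=p_h^A-w_h$. Then $s_h\le\lambda$ and
\[
  W_i\ge L_i-s_h-z .
\]
If $h$ is lossless, then $z\le\delta<\frac13$. If $h$ is a lossy job run in
Phase~2, then (F2) gives $\rho_h>\delta$ and $z\le d_h<\frac13$. In both cases
$W_i>1$ by~\eqref{eq:loads}.

The remaining case is $h=e_1$, where $s_h=0$ and $\rho_h=u_h$. If
$u_h\ge1-U/3$, then $u_h>\delta$ and $W_i\ge w_h\ge1-U/3$. So assume
$u_h<1-U/3$. If $u_h>\delta$, then $z\le d_h\le t_h\le u_h$. If $u_h\le\delta$,
then $z\le2\delta<\frac23U$. Either way $z<1-U/3$, and~\eqref{eq:loads} gives
\[
  W_i>\tfrac73-U-\bigl(1-\tfrac13U\bigr)=\tfrac43-\tfrac23U>1-\tfrac13U .
\]

The placed jobs thus have total weight at least $m-U/3$. Job $l$ is unplaced and
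has $w_l\ge\rho_l\ge t_l>U/3$ by~\eqref{eq:long}. The total weight exceeds $m$,
which contradicts~\eqref{eq:weight}. \qed
\end{proof}

\end{document}
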